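# Exact Precision Requirements for Inner Products in Inference and Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed-point learning systems are usually designed by treating quantization as additive noise on the classifier's score. This model describes particular rounding rules, and it leaves open whether a better number format or architecture could escape it. We prove that in high dimension none can. Consider any randomized, interactive computation that moves $B$ bits per feature between a Gaussian feature vector and a randomly oriented unit weight vector. Everything it reveals about their inner product can be simulated from one observation of that inner product in Gaussian noise of variance arbitrarily close to $1/(4^B-1)$. In dimension $N$ the simulation error is $\exp(-cN^{1/4})$. This variance is also attainable, so precision requirements follow with exact constants. For a support vector machine (SVM) with Gaussian features, the smallest probability of mismatch with floating point tends to $\arcsin(2^{-B})/\pi$. We also obtain the exact precision needed to classify outside the margin, which is the communication rate of the Euclidean gap-Hamming problem. The simulation extends to online learners with superpolynomially many examples, and determines the accuracy to which they can estimate the SVM loss.

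## 1 Introduction

Learning on an energy-limited device begins with a choice of precision, since every bit of a feature or weight has to be moved and processed. Sakr, Patil, Zhang, Kim and Shanbhag [18] proposed making this choice analytically. For the SVM they derived a geometric bound, which protects points outside the margin, and a probabilistic bound on the mismatch with floating point. The latter models rounding errors as additive noise. Both are sufficient conditions for one architecture. How many bits are necessary for every architecture? Can vector quantization, adaptive precision, or feedback from the weights produce an error less harmful than additive noise? Can an online learner accumulate tiny departures from the noise model over many examples?

Partial answers are known. Kipnis and Reeves [13] showed that random spherical codes behave like Gaussian noise. Ordentlich and Polyanskiy [16] found the optimal mean squared error for products of separately compressed Gaussian matrices. Hadar, Liu, Polyanskiy and Shayevitz [10] found the optimal mean squared error for interactive estimation of a correlation, in a regime corresponding to $B\to0$. These results concern a particular code or a particular loss.

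For classification, Chakrabarti and Regev [4] proved that the gap-Hamming problem needs $\Omega(N)$ bits. Rao and Yehudayoff [17] proved Fourier decay for inner products on large rectangles of the Boolean cube. Neither result gives the sharp constant, and that constant is the number of bits per feature. For training, Zhang et al. [19] correct quantization bias with polynomial estimators, and Dagan and Feldman [5] prove exponential sample lower bounds for short non-interactive messages.

### 1.1 Contributions

We show that the Gaussian channel of capacity $B$ is asymptotically the most informative way to spend $B$ bits per feature on an inner product. The statement covers all two-way protocols, all bounded losses, and any fixed number of orthogonal weight vectors. From it we derive exact, architecture-independent counterparts of the geometric and probabilistic bounds of [18], and an equivalence for online learning. To our knowledge, neither the simulation theorem nor these exact converse bounds were known.

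Section 2 sets up the model. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 concludes. All proofs are in Section 6.

## 2 Background

### 2.1 Support Vector Machine (SVM)

An SVM with weights $w\in\mathbb R^N$ labels a feature vector $x$ by the sign of its score $w\cdot x$. Its loss on a labeled example $(x,y)$ is $(1-y\,w\cdot x)_+$. We omit the bias, which can be added once the score has been formed.

### 2.2 Precision Model

We divide an implementation into a *sensor*, which holds the example, and a *processor*, which holds the weights and an arbitrary state $H$. Both have unlimited computing power and may use public and private randomness. The processor's private randomness is part of $H$. The implementation has *precision $B$* if the two sides follow a communication protocol that exchanges at most $BN$ bits in total. The exchanged bits form the *transcript* $\tau$.

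The classifier of [18] quantizes features to $B_X$ bits and weights to $B_F$ bits. Its arithmetic unit can be assigned to either side, so our lower bounds apply to each of $B_X$ and $B_F$.

An *online learner* runs one such protocol for each example in turn. The processor may remember everything. The sensor keeps nothing between examples, so any weights it uses are charged to the current example.

### 2.3 Signal Model

Fix $K\ge1$. The weights are a uniformly random $N\times K$ matrix $W$ with orthonormal columns, and the score is $T=W^TX$. The SVM has $K=1$. Given $T=t$, the feature vector is

$$X=Wt+(I-WW^T)G,\qquad G\sim\mathcal N(0,I_N), \tag{1}$$

where $G$ is independent of $(W,H)$. If $T\sim\mathcal N(0,I_K)$ independently, then $X$ is standard Gaussian and independent of $(W,H)$.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $Z$ for a standard Gaussian vector, and $Q$ for the Gaussian tail function. Put

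$$\sigma_B^2=\frac1{4^B-1},\qquad\text{so that}\qquad B=\tfrac12\log_2\left(1+\sigma_B^{-2}\right).$$

Limits are taken as $N\to\infty$ with $B$ and $K$ fixed.

## 3 Precision Analysis

### 3.1 Classification block analysis

Our main result says that no implementation is more informative than additive Gaussian noise.

**Theorem 3.1** (Gaussian Noise Bound).
*Fix $K$, $B>0$ and $0<\sigma<\sigma_B$. There is $c>0$ such that the following holds for all large $N$. Every protocol of precision $B$ has a randomized simulator that maps $(W,H,t+\sigma Z)$ and the public randomness to a transcript $\hat\tau$. For every law of $(W,H)$ with $W$ uniform, and every $|t|\le N^{1/9}$, the true transcript $\tau$ on the input (1) satisfies*

$$d_{\rm TV}\big((W,H,\tau),(W,H,\hat\tau)\big)\le\exp(-cN^{1/4}). \tag{2}$$

*The simulator depends neither on $t$ nor on the law of $H$.* ■

The proof deconvolves a Gaussian from the conditional law of the score given the transcript. The sharp Hausdorff–Young inequality makes this possible at exactly the right variance. The main difficulty is to show that the result is essentially nonnegative. A central limit theorem gives this in the bulk, and a recursion on exponential tilts extends it to the tails. Details are in the supplementary section.

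The matching construction is standard rejection sampling [11].

**Theorem 3.2** (Achievability).
*If $\sigma>\sigma_B$ and $|x|^2\le(1+o(1))N$, one message of at most $BN$ bits gives the processor a vector whose law is within $e^{-cN}$ of that of $x+\sigma G$ in total variation.* ■

Multiplying this vector by $W^T$ gives $T+\sigma Z$. Thus $\sigma_B$ is the exact threshold, and interaction does not improve it. The next two corollaries take $K=1$.

**Corollary 3.2.1** (Exact Geometric Bound).
*Fix $R>0$ and $0<p<1/2$. Suppose that $\operatorname{sign}(w\cdot x)$ must be computed with error probability at most $p$ whenever $|x|^2\le N$, $|w|\le R$ and $|w\cdot x|\ge1$. The least sufficient precision tends to*

$$\tfrac12\log_2\left(1+R^2\,Q^{-1}(p)^2\right). \tag{3}$$

■

The geometric bound of [18] guarantees no errors and asks for more than $\log_2(R\sqrt N)$ bits per feature. Equation (3) gives the true requirement for each positive error probability.

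**Corollary 3.2.2** (Exact Probabilistic Bound).
*Let the score $T$ in (1) have any fixed distribution, independent of $W$. The least probability of mismatch with $\operatorname{sign}T$ at precision $B$ tends to the Bayes error for deciding $\operatorname{sign}T$ from $T+\sigma_BZ$. For standard Gaussian features this is*

$$p_m=\frac1\pi\arcsin\left(2^{-B}\right). \tag{4}$$

■

Equivalently, computing the sign of a random inner product with error $p$ takes $N\log_2(1/\sin\pi p)+o(N)$ bits.

### 3.2 Online learning analysis

A learner could exploit a simulation error of size $N^{-c}$ after polynomially many examples. The much smaller error in (2) rules this out.

**Theorem 3.3** (Online Equivalence).
*Let $(t_i,y_i)$, $1\le i\le n$, be independent samples from an unknown law on $\{|t|\le N^{1/9}\}\times\{\pm1\}$, independent of $W$. Generate $X_i$ by (1), using the same $W$ and a fresh $G$ each time.*

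1. *If $\sigma<\sigma_B$, every online learner of precision $B$ can be simulated from $W$ and the pairs $(t_i+\sigma Z_i,y_i)$, with total variation error at most $n\exp(-cN^{1/4})$. The simulator does not depend on the unknown law.*
2. *If $\sigma>\sigma_B$, every learner that uses the pairs $(X_i+\sigma G_i,y_i)$, with independent Gaussian noise, can be run at precision $B$ with error at most $ne^{-cN}$.* ■

When the processor knows $W$, the two models therefore have the same achievable bounded risks, up to these errors and an arbitrarily small change in $\sigma$. This covers training a bias, training weights within the span of $W$, and training any classifier on top of the $K$ scores. When $W$ is unknown, part 1 still gives a lower bound.

As an application, we determine how well a learner can measure the objective it is trying to minimize. Let $\beta=0.2801\ldots$ be Bernstein's constant [2, 14].

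**Corollary 3.3.1.**
*Suppose that $\ln n/\ln N\to\infty$ and $\ln n\le N^{1/5}$. An online learner of precision $B$ holds a unit vector $w$ and receives $n$ examples from an arbitrary distribution with $|x|^2\le N$. Its minimax expected absolute error in estimating $\mathbb E(1-y\,w\cdot x)_+$ is*

$$\frac{\beta/2+o(1)}{\sqrt{(4^B-1)\ln n}}. \tag{5}$$

■

At high precision, removing one bit per feature thus multiplies the required $\ln n$ by about four.

## 4 Numerical Results

Table 1 evaluates the limiting formulas. No simulation is involved.

| $B$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Noise level $\sigma_B$ | 0.577 | 0.258 | 0.126 | 0.063 |
| Mismatch probability (4) | 0.167 | 0.080 | 0.040 | 0.020 |

Table 1: Best possible performance at precision $B$.

For Gaussian features, a mismatch probability of $0.01$ requires $4.99$ bits per feature.

## 5 Conclusion

In high dimension, the additive noise model is an exact limit on what finite precision can reveal about a score. Precision questions in this setting therefore reduce to statistical questions about a Gaussian channel.

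The results have limitations. The dimension beyond which (2) holds comes from a compactness argument and is not explicit. The encoder of Theorem 3.2 takes exponential time. The lower bounds use Euclidean norm constraints and do not determine the constant for Boolean inputs.

## 6 Supplementary Section

### 6.1 Proof of Theorem 3.1

Put $v=\sigma^2/(1+\sigma^2)$, so that $v<4^{-B}$. Choose positive constants $v_1,h_0,h,\lambda$ with

$$B\ln2+(K+2)\lambda<h_0<h,\qquad v<v_1<e^{-2h}.$$

The constants $c,C$ may depend on these and on $K$, and $N$ is large. Let $\varphi_v$ be the density of $\mathcal N(0,vI_K)$.

View $U=\sqrt N\,W$ as a vector in $\mathbb R^{NK}$, with law $\nu_0$. Then $T=U^TX/\sqrt N$. Let $\mu_0$ be the standard Gaussian law conditioned on the shell
$$\mathcal S=\{x:\ \big||x|^2-N\big|\le N^{7/8}\}.$$
The complement of $\mathcal S$ has Gaussian measure at most $e^{-cN^{3/4}}$.

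For a probability measure $\mu\ll\mu_0$, let $r(\mu)$ be the least radius of a closed ball carrying it, and set

$$\operatorname{cost}(\mu)=\ln\|d\mu/d\mu_0\|_\infty+\lambda\,r(\mu)^2.$$

Define $\operatorname{cost}(\nu)$ in the same way relative to $\nu_0$. The cost of $\mu\times\nu$ is the sum of the two costs. The radius terms contribute at most $(K+2)\lambda N$.

Let $\Omega=N^{1/4}$ and $\mathcal Q=[-\Omega,\Omega]^K$. For a law $\rho$ of $(X,U)$, define the truncated deconvolution

$$D_\rho(z)=(2\pi)^{-K}\int_{\mathcal Q}\mathbb E_\rho\big[e^{is\cdot(T-z)}\big]\,e^{v|s|^2/2}\,ds.$$

It is real, it is linear in $\rho$, and it always satisfies

$$|D_\rho(z)|\le e^{K\sqrt N}. \tag{6}$$

Steps 1–4 show that $D_\rho$ is almost nonnegative for product measures of small cost. Step 5 builds the simulator.

#### Step 1: Fourier decay

**Lemma 6.1.** *Suppose $\mu\times\nu\le e^{hN+\sqrt N}\mu_0\times\nu_0$, and let $\Psi(s)=\mathbb E_\nu|\mathbb E_\mu e^{is\cdot T}|$. Then*

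$$\Psi(s)\le2e^{-v_1|s|^2/2}\quad(s\in\mathcal Q),\qquad\int_{|s|\ge\Omega}\Psi(s)\,ds\le e^{-c\sqrt N}.$$

*Proof.* Write $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. For conjugate exponents $1<p\le2\le q$, the Babenko–Beckner inequality [1] states that

$$\|\hat f\|_q\le(p^{1/p}/q^{1/q})^{N/2}\|f\|_p.$$

Since $p^{q-1}\le e$, the constant is at most $(e/q)^{N/(2q)}$.

Fix $s\ne0$. Under $\nu_0$, the vector $u=Us/|s|$ is uniform on the sphere of radius $\sqrt N$. Multiply it by an independent factor in $[1-\delta,1]$, where $\delta=e^{-N^{3/4}}(1+|s|)^{-K-2}$. Choose the law of this factor so that the uniform measure on the sphere becomes uniform on a shell. The phase $s\cdot T$ changes by at most $2\delta|s|\sqrt N$.

Let $f$ and $g$ be the Lebesgue densities of $X$ and of the modified $u$ under $\mu$ and $\nu$. The ball of radius $\sqrt N$ has volume $(2\pi e)^{N/2}e^{o(N)}$, and the shell occupies at least a fraction $\delta$ of it. The density of $\mu_0$ is at most $(2\pi e)^{-N/2}e^{o(N)}$. Hence

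$$\|f\|_\infty\|g\|_\infty\le\delta^{-1}(2\pi e)^{-N}e^{hN+o(N)}.$$

Apply Hölder's inequality and the Babenko–Beckner inequality, using $\|f\|_p\le\|f\|_\infty^{1/q}$ and the same bound for $g$. With $q=N/m$ and $0<m\le N/2$, we obtain

$$\begin{aligned}
\Psi(s)-2\delta|s|\sqrt N&\le\left[\|f\|_\infty\|g\|_\infty\Big(\frac{2\pi\sqrt N}{|s|}\Big)^N\Big(\frac eq\Big)^{N/2}\right]^{1/q}\\
&\le\left[e^{2h+o(1)}(1+|s|)^{2(K+2)/N}\frac m{e|s|^2}\right]^{m/2}.
\end{aligned}$$

On $\mathcal Q$, take $m=v_1|s|^2$. The last bracket is then at most $1/e$. For $|s|\ge\Omega$, take $m=v_1\Omega^2$. The bracket is then at most $\Omega/(e|s|)$. Both claims follow. ■

#### Step 2: Sub-Gaussian pieces

Call the law of $\xi$ *sub-Gaussian with center $a$* if $\Pr\{\theta\cdot(\xi-a)\ge s\}\le e^{-\lambda s^2}$ for every unit vector $\theta$ and every $s\ge0$. The following is a Euclidean analogue of the density-restoring partitions of [9]. Related decompositions appear in [6, 8].

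**Lemma 6.2.** *Every $\mu$ of finite cost is a finite mixture of sub-Gaussian laws, with centers of norm at most $C\sqrt N$, and one remainder of weight at most $1/8$. Every component has cost at most $\operatorname{cost}(\mu)+\ln16$. The same holds for $\nu$.*

*Proof.* Start with $\mu'=\frac{15}{16}\mu$. While $\mu'$ has mass at least $1/16$, choose a closed ball $\mathcal B$, with center $a$ and radius $r$, that maximizes $\mu'(\mathcal B)e^{-\lambda r^2}$. Projecting the center onto a ball containing the support lets us assume $|a|\le C\sqrt N$. A maximizer exists by upper semicontinuity. Remove $\mu'|_{\mathcal B}$ from $\mu'$ and normalize it to form a component.

Maximality gives $\mu'(\mathcal B)\ge\frac1{16}e^{\lambda(r^2-r(\mu)^2)}$. This proves the cost bound and shows that the process terminates.

The part of $\mathcal B$ where $\theta\cdot(x-a)\ge s$ lies in the ball with center $a+s\theta$ and squared radius $r^2-s^2$. By maximality, its relative mass is at most $e^{-\lambda s^2}$.

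Finally, the remainder $\mu'+\mu/16$ has mass between $1/16$ and $1/8$, so it also obeys the cost bound. ■

#### Step 3: A central limit theorem

Central limit theorems for inner products of log-concave vectors are studied in [12]. Here we have no convexity, but we may condition on a little information. We combine an energy increment [7] with the tensor contraction method of [15].

Put $\Lambda=(\ln N)^2$. For a random vector $\xi$ and an event $E$, let

$$M_j=N^{-j/4}\,\mathbb E[\xi^{\otimes j}\mid E].$$

Let $\Gamma_j(A)$ be the $j$th moment tensor of $\mathcal N(0,A)$. It vanishes for odd $j$. For even $j$ it is the sum, over pairings of the indices, of products of copies of $A$.

**Lemma 6.3.** *Let $\xi=\xi_N$ be sub-Gaussian with center $0$ and $|\xi|\le C\sqrt N$. Any partition of its range into at most $\sqrt N$ cells has a refinement with the following property. There are "good" cells, of total probability $1-o(1)$ and each of probability at least $e^{-\Lambda}$, such that for every fixed $j$, uniformly over good cells,*

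$$|M_j|=O(1),\qquad\|M_2\|_{\rm op}\to0,\qquad|M_j-\Gamma_j(M_2)|\to0.$$

*Proof.* **(a) Moment bounds.** Let $E$ be any event of probability at least $e^{-\Lambda}$. Then

$$\Pr\{\theta\cdot\xi\ge s\mid E\}\le e^{\Lambda-\lambda s^2}. \tag{7}$$

Hence $|M_1|\to0$ and $\|M_2\|_{\rm op}\to0$.

Draw $\xi_0,\ldots,\xi_k$ independently from the conditional law, where $k=\lfloor N^{1/4}\rfloor$. Put $Y_a=\xi_0\cdot\xi_a/\sqrt N$. By (7), except with probability at most $e^{-\Lambda}$, we have $|\xi_a\cdot\xi_b|\le\Lambda\sqrt N$ for all $1\le a<b\le k$. In that case every signed sum of $r$ of the vectors $\xi_1,\ldots,\xi_k$ has squared norm at most $CNr$. By (7) and a union bound over such sums, the conditional probability that at least $r$ of the $|Y_a|$ exceed $s$ is at most

$$(2ek/r)^r\,e^{\Lambda-crs^2}.$$

For $r=\lceil2e^2ke^{-cs^2}+2\Lambda\rceil$, this is at most $e^{-\Lambda}$. Taking the expected number of exceedances gives

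$$\Pr\{|Y_1|>s\}\le15e^{-cs^2}+O(\Lambda N^{-1/4}).$$

Use this bound for $s\le\Lambda$, and use (7) for larger $s$. Uniformly in $E$, we get

$$|M_j|^2=\mathbb EY_1^j\le(Cj)^{j/2}+o(1), \tag{8}$$

where $C$ does not depend on $j$.

**(b) Refinement.** For a tensor $A$ of order $j$, put $P_A=N^{-j/4}\langle A,\xi^{\otimes j}\rangle$. For a cell, let

$$\omega_j=\sup_{|A|=1}\mathbb E|P_A-\mathbb EP_A|,$$

where the expectations are conditional on the cell.

Fix $J$. The *energy* of a partition is the probability-weighted average of $\sum_{j\le J}|M_j|^2$ over its cells. For partitions with at most $N$ cells, (8) bounds the energy by a constant $C_J$, since cells of probability below $e^{-\Lambda}$ contribute $o(1)$.

Refinement never decreases any term of the energy. Splitting a cell by the sign of $P_A-\mathbb EP_A$, for the best $j$ and $A$, increases the energy by at least the cell's probability times $\max_{j\le J}\omega_j^2$. Split every cell in this way for $\lfloor\frac12\log_2N\rfloor$ rounds. At some round, the average of $\max_{j\le J}\omega_j^2$ is $O(C_J/\ln N)$.

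Now let $J\to\infty$ sufficiently slowly. By Markov's inequality, we obtain good cells of total probability $1-o(1)$ on which every fixed $\omega_j$ tends to zero uniformly.

**(c) Gaussian moments.** Take any sequence of good cells, and put $R_j=M_j-\Gamma_j(M_2)$. We know that $|R_1|\to0$ and $R_2=0$. Fix $j\ge3$, assume $|R_i|\to0$ for $i<j$, and write $R=R_j$.

For a unit tensor $A$ of order $i$, we have $\mathbb EP_A^4\le|M_{4i}|=O(1)$. Since $\omega_i\to0$, it follows that $\operatorname{Var}P_A\to0$ uniformly in $A$. Therefore, for $0<i<j$,

$$\|M_j-M_i\otimes M_{j-i}\|_{\rm op}\to0.$$

Here a tensor is viewed as a matrix with $i$ row indices and $j-i$ column indices. The tensors $\Gamma_j(M_2)$ have the same property, because each pairing that crosses this split contributes $O(\|M_2\|_{\rm op})$. By the induction hypothesis,

$$\|R\|_{\rm op}\to0\quad\text{for every nontrivial split of the indices}. \tag{9}$$

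Since $j\ge3$, each term of $\Gamma_j(M_2)$ is a product of bounded tensors across some nontrivial split. Thus $\langle R,\Gamma_j(M_2)\rangle\to0$, and so $\mathbb EP_R=|R|^2+o(1)$. For fixed even $m$, Jensen's inequality gives

$$(\mathbb EP_R)^m\le\mathbb EP_R^m\le|\operatorname{Sym}R^{\otimes m}|\;|M_{jm}|, \tag{10}$$

where $\operatorname{Sym}$ averages over permutations of the indices.

The quantity $|\operatorname{Sym}R^{\otimes m}|^2$ is an average over the $(jm)!$ ways of contracting $m$ copies of $R$ with $m$ other copies. In $m!\,j!^m$ of these, whole copies are matched with each other, and the value is $|R|^{2m}$. In each of the others, some two copies share exactly $i$ indices, where $0<i<j$. By (9), contracting those two copies gives a tensor of norm at most $\|R\|_{\rm op}|R|=o(1)$. By Cauchy–Schwarz, the full contraction is then $o(1)$.

Suppose that $|R|^2\to\gamma>0$ along a subsequence. Then (8) and (10) give

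$$\gamma^m\le\frac{m!\,j!^m}{(jm)!}(Cjm)^{jm/2},\qquad\text{and hence}\qquad\gamma\le C_j\,m^{1-j/2}.$$

This fails for large $m$ because $j\ge3$. Therefore $|R|\to0$. ■

Now let $\mu$ and $\nu$ be sub-Gaussian, with centers $\bar x$ and $\bar U$ of norm at most $C\sqrt N$. Put $\bar t=\bar U^T\bar x/\sqrt N$. We have

$$\sqrt N\,(T-\bar t)=U^T(X-\bar x)+(U-\bar U)^T\bar x.$$

Independence and the two tail bounds give a constant $C_1$ such that

$$\mathbb E_{\mu\times\nu}\,e^{|T_j-\bar t_j|}\le C_1\qquad(1\le j\le K). \tag{11}$$

**Lemma 6.4.** *For all large $N$, every such pair of cost at most $hN$ satisfies $D_{\mu\times\nu}(z)>0$ whenever $\|z-\bar t\|_\infty\le\ln(4C_1)$.*

*Proof.* Suppose there is a sequence of counterexamples with $N\to\infty$. Write

$$T-\bar t=\frac{\bar U^T(X-\bar x)}{\sqrt N}+\frac{(U-\bar U)^T\bar x}{\sqrt N}+T',\qquad T'=\frac{(U-\bar U)^T(X-\bar x)}{\sqrt N}.$$

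Partition the range of $X$ by the value of the first term. Use cubes of side $1/\ln N$ covering $[-\ln N,\ln N]^K$, and one overflow cell, which has probability $o(1)$. Partition the range of $U$ in the same way by the second term. Refine both partitions using Lemma 6.3, and treat cells inside the overflow cells as bad. On a pair of good cells, the first two terms are constant up to $o(1)$.

Fix $s\in\mathbb R^K$ and a pair of good cells. Let $A$ and $A'$ be the tensors $M_2$ of $X-\bar x$ and of $(U-\bar U)s$. Gaussian moment tensors transform correctly under linear maps, so independence and Lemma 6.3 give

$$\mathbb E(s\cdot T')^j=\langle\Gamma_j(A),\Gamma_j(A')\rangle+o(1).$$

The inner product is a sum over pairs of pairings. Each term is a product of traces $\operatorname{tr}((AA')^i)$, one for each cycle. The traces with $i\ge2$ tend to zero, since $\|A\|_{\rm op}\to0$ and $|A'|=O(1)$. Only identical pairings survive. Thus the moments agree up to $o(1)$ with those of $\mathcal N(0,\operatorname{tr}AA')$, and $\operatorname{tr}AA'=\mathbb E(s\cdot T')^2$.

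Consequently, along any sequence of good pairs, every subsequential limit of $T'$ is a Gaussian $\mathcal N(0,V)$. Conditioning on a good pair increases the density by at most $e^{2\Lambda}$, so Lemma 6.1 applies. It gives $e^{-s^TVs/2}\le2e^{-v_1|s|^2/2}$ for every $s$, and hence $V\succeq v_1I$.

Averaging over the cells, the law of $T-\bar t$ is within $o(1)$, in the Prokhorov metric, of a mixture of translates of $\mathcal N(0,v_1I)$. It is tight by (11). Along a subsequence it therefore converges to $\kappa*\varphi_{v_1}$ for some probability measure $\kappa$, while $z-\bar t$ converges to some $z_\infty$. Lemma 6.1 justifies dominated convergence in the definition of $D$. We conclude that

$$D_{\mu\times\nu}(z)\to(\kappa*\varphi_{v_1-v})(z_\infty)>0,$$

which is a contradiction. ■

#### Step 4: Positivity everywhere

**Lemma 6.5.** *Every product measure $\rho$ of cost at most $h_0N$ satisfies $D_\rho(z)\ge-e^{-cN^{1/4}}$ for all $z$.*

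*Proof.* Let $\Delta(L)$ be the supremum of $\max(0,-D_\rho(z))$ over all $z$ and all product measures of cost at most $L$. Lemma 6.1 gives $\Delta(hN)\le C$. We prove that

$$\Delta(L)\le\tfrac12\Delta(L')+e^{-c\sqrt N}\qquad\text{whenever }L':=L+CN^{3/4}\le hN. \tag{12}$$

Iterating from $L=h_0N$ for $cN^{1/4}$ steps then proves the lemma.

We first show that an exponential tilt of a product measure is a mixture of product measures. Let $u$ be column $j$ of $U$, let $|r|\le1$, and put $\epsilon^2=|r|/\sqrt N$. With $\pm$ denoting the sign of $r$, the Gaussian integral gives

$$e^{rT_j}=\mathbb E_G\left[e^{\epsilon G\cdot x-\epsilon^2|x|^2/2}\;e^{\pm\epsilon G\cdot u-\epsilon^2|u|^2/2}\right]. \tag{13}$$

For each $G$, the integrand is a product function. In the resulting mixture, $G$ given $(x,U)$ has law $\mathcal N(\epsilon(x\pm u),I)$. The components with $|G|>2\sqrt N$ therefore have total weight at most $e^{-cN}$. In every other component, both exponents are $O(N^{3/4})$ and the supports are unchanged. Hence the cost increases by only $O(N^{3/4})$.

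Now take a product measure of cost at most $L$ and apply Lemma 6.2 to both factors. The pairs involving a remainder have total weight at most $1/4$. They contribute at least $-\Delta(L')/4$ to $D(z)$. To prove (12), it remains to show that every sub-Gaussian pair $\rho$ satisfies

$$D_\rho(z)\ge-\tfrac14\Delta(L')-e^{-c\sqrt N}. \tag{14}$$

If $\|z-\bar t\|_\infty\le\ln(4C_1)$, this follows from Lemma 6.4. Otherwise, assume $z_j-\bar t_j>\ln(4C_1)$ for some $j$. The case of the opposite sign is symmetric. By (11) and Jensen's inequality,

$$\mathbb E_\rho e^{T_j-z_j}\le\tfrac14,\qquad\mathbb E_\rho e^{r(T_j-z_j)}\le1\quad(0\le r\le1).$$

The integrand defining $D_\rho(z)$ is the entire function $\mathbb E_\rho[e^{\zeta\cdot(T-z)}]\,e^{-v\sum_l\zeta_l^2/2}$ evaluated at $\zeta=is$. Shift the contour in coordinate $j$ to $\operatorname{Re}\zeta_j=1$.

On the two connecting pieces, $\zeta=re_j+is$ with $|s_j|=\Omega$. Apply Lemma 6.1 to the components of the mixture (13). It bounds the integrand there by

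$$\big(2e^{-v_1|s|^2/2}+e^{-cN}\big)e^{v|s|^2/2}\le e^{-c'\sqrt N}.$$

Let $\rho'$ be the probability measure proportional to $e^{T_j}\rho$. The shifted integral gives

$$D_\rho(z)=e^{-v/2}\,\mathbb E_\rho[e^{T_j-z_j}]\;D_{\rho'}(z+ve_j)+O(e^{-c\sqrt N}).$$

By (13) and (6), $D_{\rho'}\ge-\Delta(L')-e^{-cN}$ everywhere. This proves (14). ■

#### Step 5: The simulator

Condition on the public randomness. The probability of transcript $\tau$ then factors as $a_\tau(x)\,b_\tau(W,H)$, with both factors in $[0,1]$. Take $X$ standard Gaussian and independent of $(W,H)$. Define

$$F_\tau(s)=b_\tau(W,H)\,\mathbb E_X\big[1_{\mathcal S}(X)\,a_\tau(X)\,e^{is\cdot T}\big],$$

$$d_\tau(z)=(2\pi)^{-K}\int_{\mathcal Q}F_\tau(s)\,e^{-is\cdot z+v|s|^2/2}\,ds.$$

The simulator sets $z=(1-v)(t+\sigma Z)$. It outputs $\tau$ with probability $k_\tau(z)$ proportional to $\max(d_\tau(z),0)$, and chooses arbitrarily if all these weights vanish.

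Below, $\mathbb E$ averages over $(W,H)$, and *negligible* means $O(e^{-cN^{1/4}})$ uniformly in $z$ and $t$. Put $p_\tau=\mathbb EF_\tau(0)$. Given $\tau$ and $X\in\mathcal S$, the pair $(X,U)$ has a product law $\mu\times\nu\le p_\tau^{-1}\mu_0\times\nu_0$.

Call $\tau$ *common* if $p_\tau\ge2^{-BN}e^{-N^{3/4}}$, and *rare* otherwise. The rare transcripts have total mass at most $e^{-N^{3/4}}$. We need three estimates.

1. For every $(W,H)$, we have $\sum_\tau F_\tau(s)=e^{-|s|^2/2}+O(e^{-cN^{3/4}})$. Hence $\sum_\tau d_\tau(z)-\varphi_{1-v}(z)$ is negligible.
2. By (6), $\sum_{\text{rare}}\mathbb E|d_\tau(z)|$ is negligible.
3. For common $\tau$, let $E$ be the set of $U$ with $D_{\mu\times\delta_U}(z)<0$. The expected negative part of $d_\tau(z)$ is $-p_\tau\,\nu(E)\,D_{\mu\times\nu(\cdot\mid E)}(z)$. If $\nu(E)\ge e^{-N^{3/4}}$, the conditioned product has cost at most $h_0N$, and Lemma 6.5 applies. Otherwise, (6) applies. In both cases the expected negative part is $p_\tau$ times a negligible quantity.

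Together, these estimates show that

$$\mathbb E\sum_\tau\big|d_\tau(z)-k_\tau(z)\varphi_{1-v}(z)\big|\quad\text{is negligible}. \tag{15}$$

The simulator's variable $z$ has density $\varphi_{1-v}(z)\varphi_v(t-z)/\varphi_1(t)$. It therefore outputs $\tau$ with probability $\hat q_\tau(t)/\varphi_1(t)$, where $\hat q_\tau=(k_\tau\varphi_{1-v})*\varphi_v$.

For the real protocol, put

$$q_\tau(t)=\varphi_1(t)\Pr\{\tau,\ X\in\mathcal S\mid W,H,T=t\}.$$

The Fourier transform of $q_\tau$ is $F_\tau$, and $d_\tau*\varphi_v$ is its inversion integral restricted to $\mathcal Q$. For common $\tau$ and almost every $t$, Lemma 6.1 therefore gives

$$\mathbb E|q_\tau(t)-(d_\tau*\varphi_v)(t)|\le p_\tau e^{-c\sqrt N}. \tag{16}$$

This extends to every $t$ because $t\mapsto q_\tau(t)$ is continuous in $L^1$. Indeed, continuity is clear when $1_{\mathcal S}a_\tau$ is replaced by a continuous function supported in $\mathcal S$. For fixed $N$, the density of $T$ given $X=x$ is bounded uniformly over $x\in\mathcal S$. Approximating $1_{\mathcal S}a_\tau$ in Gaussian $L^1$ therefore approximates $q_\tau(t)$ uniformly in $t$.

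The total variation distance in (2) is at most

$$\frac1{\varphi_1(t)}\,\mathbb E\Big[\sum_{\text{rare}}\hat q_\tau(t)+\sum_{\text{common}}|\hat q_\tau(t)-q_\tau(t)|\Big].$$

By estimate 2, (15) and (16), the expectation is negligible. Finally, $1/\varphi_1(t)\le Ce^{N^{2/9}/2}$ and $2/9<1/4$. This proves the theorem. ■

### 6.2 Proof of Theorem 3.2

At the point $x+\sigma G$, the log likelihood ratio of $\mathcal N(x,\sigma^2I)$ to $\mathcal N(0,(1+\sigma^2)I)$ is

$$\frac N2\ln(1+\sigma^{-2})+\frac{|x|^2+2\sigma x\cdot G-|G|^2}{2(1+\sigma^2)}.$$

Choose $B'$ strictly between $\frac12\log_2(1+\sigma^{-2})$ and $B$. By Gaussian concentration, the likelihood ratio exceeds $2^{B'N}$ with probability at most $e^{-cN}$.

Draw $2^{\lfloor BN\rfloor}$ public candidates from $\mathcal N(0,(1+\sigma^2)I)$. The sensor accepts each with probability $\min(1,\text{ratio}/2^{B'N})$ and sends the index of the first accepted candidate. Each candidate is accepted with probability at least $2^{-B'N-1}$, so all are rejected with probability at most $e^{-cN}$. The law of an accepted candidate is within $e^{-cN}$ of $\mathcal N(x,\sigma^2I)$. ■

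### 6.3 Proof of Corollaries 3.2.1 and 3.2.2

For the upper bound in (3), output the sign of $w\cdot(x+\sigma G)$ using Theorem 3.2. The error is at most $Q(1/(R\sigma))+o(1)$.

For the lower bound, fix $\eta>0$. Take $w=RW$ and $x=X/(1+\eta)$, where $t=\pm(1+\eta)/R$ in (1) with equal probability. These inputs satisfy the constraints with probability $1-o(1)$. By Theorem 3.1 and the Neyman–Pearson lemma, precision $B$ forces average error at least $Q((1+\eta)/(R\sigma))-o(1)$ for every $\sigma<\sigma_B$. Letting $\eta\to0$ and $\sigma\to\sigma_B$ gives $4^B-1\ge R^2Q^{-1}(p)^2$.

For Corollary 3.2.2, note that $|T|\le N^{1/9}$ with probability $1-o(1)$. The two theorems place the optimum between the Bayes errors at noise levels on either side of $\sigma_B$. The Bayes error is continuous in $\sigma$, because the Gaussian laws vary continuously in total variation, uniformly in their means. If $T$ is standard Gaussian, then $T$ and $T+\sigma_BZ$ have correlation $\sqrt{1-4^{-B}}$. Their signs differ with probability $\arccos(\sqrt{1-4^{-B}})/\pi$, which is (4). ■

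### 6.4 Proof of Theorem 3.3

For part 1, condition on all the pairs $(t_i,y_i)$. Replace the real protocols by their simulators one at a time, starting with the last. At step $i$, let $H$ be the processor's state after the first $i-1$ real examples. The matrix $W$ is uniform, and the Gaussian component of $X_i$ is independent of $(W,H)$. Theorem 3.1, applied with the label $y_i$ fixed, bounds the effect of this replacement by $\exp(-cN^{1/4})$. The triangle inequality completes the proof.

For part 2, apply Theorem 3.2 to each example at a slightly smaller precision, leaving one bit for the label. ■

### 6.5 Proof of Corollary 3.3.1

Let $E_k$ be the best uniform error in approximating $|t|$ on $[-1,1]$ by polynomials of degree at most $k$. Bernstein's theorems [2, 14] state that $kE_k\to\beta$, and that some entire function $f$ of exponential type at most $1$, real on $\mathbb R$, satisfies $\sup_{t\in\mathbb R}|f(t)-|t||=\beta$.

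We use $(1-t)_+=(|t-1|+1-t)/2$ and the moment-matching method of Cai and Low [3]. Fix a small $\eta>0$.

**Upper bound.** Take $\sigma>\sigma_B$. By Theorem 3.2, we may assume the processor sees $Y=t+\sigma Z$, where $t=y\,w\cdot x$. Clipping the final estimate to $[0,1+\sqrt N]$ makes the simulation error immaterial.

Put $s=(1-\eta)\sqrt{\ln n}/\sigma$, and define

$$g(Y)=s^{-1}\,\mathbb E_{Z'}f\big(s(Y-1+i\sigma Z')\big),$$

where $Z'$ is an independent standard Gaussian. By the mean value property, $\mathbb E[g(Y)\mid t]=f(s(t-1))/s$. This is within $\beta/s$ of $|t-1|$.

The Phragmén–Lindelöf theorem, applied to $(f(\zeta)-f(0))/\zeta$, gives $|f(\zeta)|\le C(1+|\zeta|)e^{|\operatorname{Im}\zeta|}$. Hence $\mathbb Eg(Y)^2\le N^Ce^{\sigma^2s^2}\le n^{1-\eta}$ for large $N$. The sample mean of $(g(Y)+1-Y)/2$ therefore has expected error at most $\beta/(2s)+O(n^{-\eta/2})$.

**Lower bound.** Take $y=1$ and $w=W$. Use (1), with $X$ shrunk by a constant factor close to $1$ and its Gaussian component conditioned so that $|x|^2\le N$. The conditioning changes the law of the sample by at most $ne^{-cN}$. By Theorem 3.3, it suffices to prove the bound for observations $t_i+\sigma Z_i$, where $\sigma<\sigma_B$ is arbitrary.

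Put $s=(1+\eta)\sqrt{\ln n}/\sigma$, $k=\lceil C_\eta\ln n\rceil$ and $M=(1-\eta)k/s$. By duality, there are two laws on $[1-M,1+M]$ with equal moments through degree $k$ whose hinge losses differ by $ME_k$.

For $|a|\le(1-\eta)k$, the Chebyshev expansion of $e^{iax}$ on $[-1,1]$ has degree-$k$ remainder $O(e^{-c_\eta k})$. This follows from the bound $|e^{iax}|\le e^{|a|\sinh b}$ on the Bernstein ellipse of parameter $e^b$, for small $b$. Thus, if $C_\eta$ is large, the two characteristic functions differ by at most $1/n$ on $[-s,s]$. By Plancherel's theorem, the densities of the noisy observations differ by $O(n^{-1-2\eta})$ in squared $L^2$ norm.

Mix each law, with weight $\eta$, with the uniform law on $[-M',M']$, where $M'=M+1+2\sigma\sqrt{\ln n}$. Note that $M'=O(\sqrt{\ln n})=o(N^{1/9})$. On this interval both noisy densities are at least $c\eta/M'$. Outside it, their $L^1$ difference is $O(n^{-2})$. Their squared Hellinger distance is therefore $o(1/n)$, so the two samples of size $n$ are at total variation distance $o(1)$.

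The two losses now differ by $(1-\eta)ME_k$. Every estimator thus has worst-case expected error at least $((1-\eta)^2\beta-o(1))/(2s)$. Letting $\eta\to0$ and $\sigma\to\sigma_B$ in both bounds proves (5). ■
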